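# How Rare Can Spectral Steps Be? Lower Bounds for Alternating Local and Global Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** `LionMuon` orthogonalizes its momentum once every $P$ iterations and takes sign steps in between. We ask how much any method can gain from the steps in between. In our model, $D$ devices update their column blocks by arbitrary randomized rules, short messages are free, and a *global step* reveals all past gradients to every device.

Let $N=L_2\Delta/\varepsilon^2$, where $L_2$ is the spectral smoothness, $\Delta$ the initial gap and $\varepsilon$ the target nuclear norm of the gradient. Our lower bounds assume large matrices, large $N$, and a noise level above a constant multiple of $\varepsilon$. When the noise is constrained only on minibatches drawn at one point, every method needs either $N$ global steps, up to a logarithm, or as many iterations as a method with no global steps, up to a constant. This holds for convex objectives and all ratios of the entrywise to the spectral constants, and both alternatives are attained.

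Under the stronger noise assumptions of the `LionMuon` analysis, with $\kappa$-th moments and low-rank noise, $\Omega(N)$ global steps are needed unless the iteration count exceeds `Muon`'s by a factor $\Omega(D^{\kappa/(2\kappa-2)})$. For large $D$, the longest period that keeps `Muon`'s rate therefore has the order of the momentum horizon.

## 1 Introduction

In large-scale training, an optimizer is charged both for the gradients it consumes and for the work that couples the entries of a weight matrix. The usual optimizers share the form
$$W_{t+1}=W_t+\eta\,\mathrm{LMO}_{\|\cdot\|}(M_t),\qquad \mathrm{LMO}_{\|\cdot\|}(M)\in\arg\min_{\|U\|\le1}\langle M,U\rangle ,$$
where $M_t$ is a momentum buffer. The entrywise maximum norm gives the sign step of `Signum` and `Lion`, in which entries do not interact. The spectral norm gives `Muon` (Jordan et al., 2024), which needs the whole matrix.

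Bolatov et al. (2026) combine the two in `LionMuon`, with one spectral step in every $P$. Their complexity bound interpolates between those of `Muon` and `Lion`. It leaves open whether a better schedule, or a better use of the intermediate steps, could do much more. For instance, a method could reuse an old preconditioner, orthogonalize each shard, probe the curvature, or choose adaptively when to synchronize.

> *Given $T$ stochastic gradients, how many steps must use the whole matrix, if all the others may be arbitrary local computations?*

**Contributions.** The lower bounds hold in the regime stated in the abstract.

- We determine the trade-off between iterations and global steps under a minibatch noise condition (Theorem 1, Corollary 1). It has two corners: `Muon` with a long period, and a fully local method. The result is tight up to a constant in the iterations and a logarithm in the global steps. It covers both smoothness constants and both noise levels of the `LionMuon` analysis.
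- Under the assumptions of Bolatov et al. themselves, we find the optimal period up to a constant when $D$ is large (Theorem 2, Corollary 2). The lower bound survives if every step may broadcast an inverse-polynomial fraction of a bit per matrix entry.
- The proofs need no span or symmetry restriction on the method. They also account for the devices signalling to one another through the gradient oracle (Lemma 1).

## 2 Related work

**Periodic orthogonalization.** `MuonBP` (Khaled et al., 2025) orthogonalizes shards between full steps. Its analysis supplies the block-norm comparison that we use in Proposition 1. `Muon-LoGo` (Shen and Li, 2026) triggers full steps on demand, and `Dion` (Ahn et al., 2025) exchanges low-rank factors. The guarantees in this line are upper bounds for particular methods.

**Lower bounds in spectral geometry.** Zhang and Lin (2026) and Hübler et al. (2026) bound the number of heavy-tailed gradients needed for nuclear-norm stationarity. Tao et al. (2026) separate `Muon` from `SGD`. These results count gradients only. We know of no published lower bound for the trade-off between gradients and global steps.

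**Intermittent communication.** The closest result in form is that of Woodworth et al. (2021). For convex problems in which every machine holds the whole vector and draws its own samples, they show that an accelerated minibatch or single-machine method is optimal up to logarithms. Chen et al. (2017) treat partitioned coordinates in Euclidean geometry for a restricted class of methods. In our model every device receives its part of the current gradient at every step for free, and the difficulty comes from the spectral norm.

**Proof techniques.** Shifted maxima of linear forms go back to Nemirovski (1994), and Guzmán and Nemirovski (2015) smoothed them in non-Euclidean norms. Theorem 2 uses the chain of Carmon et al. (2020). Hiding the next direction behind a rare event is due to Arjevani et al. (2023), with a heavy-tailed version by Zhang et al. (2020). Taking a union bound over transcripts is standard in communication complexity. What we add is a chain whose links a global step resolves at once and local steps resolve only slowly.

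## 3 Algorithms

### 3.1 Notation

Parameters are $n\times n$ matrices with the Frobenius inner product. The spectral norm $\|\cdot\|_2$ is dual to $\|\cdot\|_{\rm nuc}$, and the entrywise norm $\|\cdot\|_\infty$ is dual to $\|\cdot\|_1$. The columns are split into $D$ equal blocks $W^{(1)},\dots,W^{(D)}$, one per device.

We fix $\kappa\in(1,2]$ and put $q=\kappa/(\kappa-1)\ge2$. The constants $c,C>0$, and all polynomials, depend only on $\kappa$. Logarithms are natural.

### 3.2 Methods with few global steps

**Definition.** A *$(T,S,b)$-method* has a shared random seed and does the following for $t=0,\dots,T-1$.

1. Device $d$ chooses $W_t^{(d)}$ as any measurable function of the seed, the past broadcasts and its own blocks $G_0^{(d)},\dots,G_{t-1}^{(d)}$.
2. The oracle draws a fresh stochastic gradient $G_t$ at $W_t$.
3. A coordinator, who knows the whole past and even the objective, broadcasts either a string of $b$ bits or the full matrices $G_0,\dots,G_t$. The second choice is a *global step*, and it is made at most $S$ times.

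The output $W_T$ is chosen as in item 1. The method *solves* a problem if $\mathbb E\|\nabla f(W_T)\|_{\rm nuc}\le\varepsilon$.

**What the model covers.** `Lion`, `AdamW` and blockwise `Muon` have $S=0$. `LionMuon` and `MuonBP` have $S=\lceil T/P\rceil$. A full orthogonalization counts as a global step whether it is communicated or replicated. Adaptive periods and stale preconditioners applied to a block are allowed. The short messages can carry rounded losses, clipping norms and triggers.

## 4 Complexity analysis

All proofs are in Appendix A.

### 4.1 Assumptions

**Assumption 1 (Smoothness).** We have $f(0)-\inf f\le\Delta$ and, for all $W,W'$,
$$\|\nabla f(W)-\nabla f(W')\|_{\rm nuc}\le L_2\|W-W'\|_2,\qquad \|\nabla f(W)-\nabla f(W')\|_1\le L_\infty\|W-W'\|_\infty .$$

**Assumption 2 (Minibatch noise).** The oracle is unbiased. For independent errors $\epsilon_i=G_i-\nabla f(W)$ drawn at one point $W$, and every deterministic vector $a$,
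$$\mathbb E\Big\|\sum_i a_i\epsilon_i\Big\|_{\rm nuc}\le\nu\|a\|_\kappa,\qquad \mathbb E\Big\|\sum_i a_i\epsilon_i\Big\|_1\le\nu_1\|a\|_\kappa .$$

The noise conditions of Bolatov et al. also compare errors drawn at different points.

**Assumption 3 (Trajectory noise).** The oracle is unbiased, and $\mathbb E\|G-\nabla f(W)\|_F^\kappa\le\sigma^\kappa$ at every $W$. Along every adaptive sequence of queries, and for every deterministic $a$,
$$\mathbb E\Big\|\sum_t a_t\epsilon_t\Big\|_{\rm nuc}\le\rho\;\mathbb E\Big\|\sum_t a_t\epsilon_t\Big\|_F .$$
The same holds for $\|\cdot\|_1$ with a constant $\rho_1$.

We use the von Bahr–Esseen inequality $\mathbb E\|\sum\xi_i\|^\kappa\le2\sum\mathbb E\|\xi_i\|^\kappa$ for independent centered vectors in a Euclidean space. It shows that Assumption 3 implies Assumption 2 with $\nu=2\rho\sigma$ and $\nu_1=2\rho_1\sigma$.

Without loss of generality, $L_\infty\ge L_2$ and $\nu_1\ge\nu$. Define
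$$N=\frac{L_2\Delta}{\varepsilon^2},\qquad R=\min\Big\{D,\frac{L_\infty}{L_2}\Big\},\qquad Q=\min\Big\{\sqrt D,\frac{\nu_1}{\nu}\Big\},$$
$$T_{\rm spec}=N(\nu/\varepsilon)^q,\qquad T_{\rm loc}=R\,Q^q\,T_{\rm spec}.$$

### 4.2 Complexity bounds

The two upper bounds follow from standard gradient accumulation.

**Proposition 1 (Two baselines).** Let Assumptions 1 and 2 hold, with $N\ge1$ and $\nu\ge\varepsilon$.

- Take `LionMuon` with the exact matrix sign, no weight decay, $P=\lceil(16\nu/\varepsilon)^q\rceil$, $\beta_1=\beta_2=1-1/P$, $\eta_M=\varepsilon/(10L_2)$ and $\eta_L=0$. With a random iterate as output, it solves the problem with $T=O(T_{\rm spec})$ and $S=O(N)$.
- Blockwise spectral steps solve it with $T=O(T_{\rm loc})$ and $S=b=0$. If $D\ge\max\{L_\infty/L_2,(\nu_1/\nu)^2\}$, sign steps do so as well.

Our main result says that there is essentially nothing between these baselines.

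**Theorem 1 (Trade-off between iterations and global steps).** There is a $\Gamma$, polynomial in $N,R,Q,\nu/\varepsilon$, with the following property. Let $N\ge C\log(2RQ)$, $\nu\ge C\varepsilon$, $n\ge2$ and $(b+1)\Gamma\log^2n\le n$. For every $(T,S,b)$-method with
$$T\le c\,T_{\rm loc}\qquad\text{and}\qquad S\le\frac{c\,N}{\log(2RQ)},$$
there are a convex $f$ and an oracle satisfying Assumptions 1 and 2 such that, with probability at least $1/2$,
$$\min_{t\le T}\|\nabla f(W_t)\|_{\rm nuc}>2\varepsilon. \tag{1}$$

**Corollary 1 (Optimal cost).** Let an iteration cost $1$ and a global step an additional $\mu\ge0$. Under the conditions of Theorem 1 on $N,\nu,n,b$, the least cost $T+\mu S$ of solving all problems that satisfy Assumptions 1 and 2 lies between
$$c\min\Big\{T_{\rm spec}+\frac{\mu N}{\log(2RQ)},\ T_{\rm loc}\Big\}\qquad\text{and}\qquad C\min\{T_{\rm spec}+\mu N,\ T_{\rm loc}\}.$$

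The noise in Theorem 1 moves to new entries as the run advances, so it need not satisfy Assumption 3 with comparable constants. A second construction handles that assumption. It also removes the logarithm and allows much longer messages.

**Theorem 2 (Lower bound under trajectory noise).** Let $D\ge2$ and $\rho=2\sqrt{n/D}$, and take the unrestrictive values $L_\infty=n^2L_2$ and $\rho_1=n$. There is a $\Gamma$, polynomial in $N,D,\rho\sigma/\varepsilon$, with the following property. Let $N\ge C$, $\rho\sigma\ge C\varepsilon$ and $(b+1)\Gamma\le n^2$. For every $(T,S,b)$-method with
$$T\le c\,D^{q/2}N(\rho\sigma/\varepsilon)^q\qquad\text{and}\qquad S\le cN,$$
there are an $f$ and an oracle satisfying Assumptions 1 and 3 for which (1) holds with probability at least $1/2$.

**Corollary 2 (Optimal period).** In the setting of Theorem 2, let $1\le a\le cD^{q/2}$. A method that solves all these problems with $T\le aN(\rho\sigma/\varepsilon)^q$ has $S>cN$. Its average period $T/S$ is thus $O\big(a(\rho\sigma/\varepsilon)^q\big)$. `LionMuon` attains $T=O\big(N(\rho\sigma/\varepsilon)^q\big)$ and $S=O(N)$ with
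$$P=\frac1{1-\beta_2}=\big\lceil(32\rho\sigma/\varepsilon)^q\big\rceil .$$

### 4.3 Discussion

**Why local steps fail.** In Theorem 1, half of the visible gradient entries are alone in their rows. The other half share their rows across all devices, and a single device cannot tell the two kinds apart. The objective decreases when the first kind moves further than the second. A spectral step does this automatically, since it moves them by $1$ and $1/\sqrt D$.

A local method must instead learn the shared entries from the oracle. It meets about $R$ groups of them per unit of progress. Each group has small nuclear norm, so the noise can hide it $Q^q$ times longer than a full gradient.

**Choice of the period.** With $\eta_L=0$, the averaged smoothness of Bolatov et al. equals $PL_2$. The number $T/P$ of spectral steps that their bound certifies then stays of order $T_{\rm spec}$ for every $P$. Proposition 1 lowers it to $N$, a gain of $(\nu/\varepsilon)^q$. Corollary 2 shows that, for large $D$, no method gains more than a further constant while keeping `Muon`'s rate.

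**Dense gradients.** Bolatov et al. compare periods under the extra hypothesis $\|\nabla f\|_1\approx\alpha\|\nabla f\|_{\rm nuc}$. In our notation their two ratios are
$$r_L=\frac{L_\infty}{\alpha^2L_2},\qquad r_\rho=\frac{\nu_1}{\alpha\nu}.$$
Let $\alpha$ be an integer, $r_L,r_\rho\ge1$ and $D\ge\max\{r_L,r_\rho^2\}$. Consider objectives on $\alpha n\times\alpha n$ matrices with $\|\nabla f\|_1\ge\alpha\|\nabla f\|_{\rm nuc}$ everywhere. Theorem 1 and Corollary 1 hold for this class with $R=r_L$ and $Q=r_\rho$ (Appendix A.5). So the same two ratios govern every method in our model.

**What the bounds do not say.** These are worst-case statements for polynomially large $n$. They do not address the constant-factor gains reported for `LionMuon`, which were observed at $r_L<1$ and $r_\rho\approx1$.

## 5 Conclusion

In the regime we study, steps taken between orthogonalizations can average the noise, which permits a period as long as the momentum horizon. Under minibatch noise they cannot reduce the number of global steps below $N$ by more than a logarithm, until they are numerous enough to solve the problem alone.

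Three gaps remain. Theorem 1 loses a logarithm in $S$. Under Assumption 3, we locate the slowdown at which global steps become unnecessary only between $D^{q/2}$ and $D^{1+q/2}$. We also do not know whether the total communication must be $\Omega(Nn^2)$ bits.

## Appendix A. Missing proofs

### A.1 Building-block lemmas

If $f$ is not separable, one device can encode information in its query and another can read it in its gradient. We control this channel by using oracles of the form
$$G_t=\sum_i c_{t,i}A_i+c_{t,0}\nabla s(W_t),\qquad c_t\in\mathcal C. \tag{2}$$
Here $\mathcal C$ is a fixed finite set, $s$ is a fixed sum of functions of single blocks, and the random matrices $A_i$ are independent of the seed. We say that $A_i$ *appears* at time $t$ if $c_{t,i}\ne0$.

The *record* of a run lists the vectors $c_t$, the times of the global steps and the short messages. The *replay* of a record runs the devices with these data, whether or not the oracle and coordinator would have produced them.

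**Lemma 1 (Replay).**

1. For a fixed seed and record, the replayed $W_t^{(d)}$ is a function of the matrices that appeared up to the last global step before $t$, and of the $d$-th blocks of the matrices that appeared before $t$.
2. Suppose that, for every seed and record, the replay has a given property with probability at least $1-\eta$ over $(A_i)$. Then the true run has it with probability at least $1-\eta(2^{b+1}|\mathcal C|)^T$.

*Proof.* By induction on time, the whole replay up to the last global step is a function of the matrices that have appeared by then. Later messages are fixed by the record. By (2), each later gradient block of device $d$ depends only on its own query and the $d$-th blocks of the matrices that appear. This proves the first claim.

The true run is the replay of its own record, and there are at most $(2^{b+1}|\mathcal C|)^T$ records. A union bound proves the second claim. ∎

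**Lemma 2 (Sparse estimate).** Let $p\in\mathbb R^m$ have positive entries with sum at most $1$, and let $H\ge1$. There is a random $\hat p\in\frac Hm\{0,\dots,m\}^m$ with $\mathbb E\hat p=p$ and
$$\sum_i(\mathbb E\hat p_i^\kappa)^{1/\kappa}\le3H^{1/q}.$$
Its last nonzero index $I$, taken to be $0$ if there is none, satisfies for every integer $i_0\ge0$
$$\mathbb E(I-i_0)_+\le\frac1H\sum_{i>i_0}(i-i_0)^2p_i .$$

*Proof.* Put $\bar p_i=\sum_{j\ge i}p_j$ and $h_i=\frac Hm\lceil mp_i/\bar p_i\rceil$. Let $\hat p_i=h_i$ with probability $p_i/h_i\le\bar p_i/H$, and $\hat p_i=0$ otherwise. Then
$$(\mathbb E\hat p_i^\kappa)^{1/\kappa}=p_i^{1/\kappa}h_i^{1/q}\le H^{1/q}\big(p_i\bar p_i^{-1/q}+p_i^{1/\kappa}m^{-1/q}\big).$$
The first terms in the bracket sum to at most $\int_0^1x^{-1/q}dx\le2$. The second terms sum to at most $1$, by Hölder's inequality.

Finally, $\mathbb E(I-i_0)_+\le\sum_{i>i_0}(i-i_0)\bar p_i/H$. Exchanging the order of summation gives the last claim. ∎

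### A.2 Proof of Proposition 1

Consider any norm with smoothness constant $L$, where $L\Delta\ge\varepsilon^2$, and with dual noise level $\tilde\nu$. Set $P=\lceil(16\tilde\nu/\varepsilon)^q\rceil$, $\beta=1-1/P$ and $\eta=\varepsilon/(10L)$. Start from $W_0=M_{-1}=0$ and update $M_t=\beta M_{t-1}+(1-\beta)G_t$. Take an LMO step when $P$ divides $t$, and do not move otherwise.

Let $e_i=\mathbb E\|M_{iP}-\nabla f(W_{iP})\|_\star$. The $P$ gradients ending at time $iP$ are drawn at one point, each has weight at most $1/P$, and $\beta^P\le1/2$. Hence
$$e_i\le\tfrac12(e_{i-1}+L\eta)+\tilde\nu P^{-1/q},\qquad e_0\le\sqrt{2L\Delta}+\tilde\nu P^{-1/q}.$$
By induction, $e_i\le2^{-i}\sqrt{2L\Delta}+L\eta+2\tilde\nu P^{-1/q}$.

By smoothness, an LMO step decreases $f$ by at least $\eta\|\nabla f\|_\star-2\eta\|\nabla f-M_t\|_\star-L\eta^2/2$. Summing over $J=\lceil40L\Delta/\varepsilon^2\rceil$ such steps gives
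$$\frac1J\sum_{i<J}\mathbb E\|\nabla f(W_{iP})\|_\star\le\frac\Delta{\eta J}+\frac{4\sqrt{2L\Delta}}J+\frac52L\eta+4\tilde\nu P^{-1/q}\le\varepsilon .$$
The output is a uniformly random $W_{iP}$.

The spectral norm gives the first claim, and $\|\cdot\|_\infty$ gives the claim about sign steps. For $\|U\|=\max_d\|U^{(d)}\|_2$ we have $\|U\|_\infty\le\|U\|\le\|U\|_2\le\sqrt D\|U\|$. By duality,
$$\|G\|_{\rm nuc}\le\|G\|_\star\le\min\{\sqrt D\|G\|_{\rm nuc},\|G\|_1\}.$$
We may therefore take $L=RL_2$ and $\tilde\nu=Q\nu$. The LMO of this norm acts on each block separately. ∎

### A.3 Proof of Theorem 1

Merging devices can only help a method. Merge them into $\lceil\max\{R,Q^2\}\rceil$ nearly equal groups, and call this number $D$ from now on. Then $R\le D$, $Q\le\sqrt D$, and every device has at least $n/(2D)$ columns.

We first build an instance at unit scale, with an integer $J\ge1$ and a real $H\ge1$ to be chosen in Step 6. Put
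$$\Lambda=40+4q\log(RQ),\qquad K=\lfloor R\Lambda/4\rfloor,\qquad \delta=\frac1{8JK\Lambda},\qquad g=\Big\lfloor\frac n{4JKD}\Big\rfloor .$$
Since $e^{\Lambda/4}\ge10\Lambda^2$ and $e^{\Lambda/4}\ge R^2Q^q$,
$$\vartheta:=e^{-\Lambda/2}\le\frac1{10K^2Q^q}. \tag{3}$$

**Step 1: The hidden matrices.** There are $J$ independent *links*, on disjoint rows and columns. Each link has $2KgD$ rows and $2Kg$ *slots*. A slot consists of one column on every device.

Partition the slots of link $k$ uniformly at random into a set $C_{k0}$ of size $Kg$ and sets $C_{k1},\dots,C_{kK}$ of size $g$. Mark one entry in each column of the link, as follows.

- A slot in $C_{k0}$ has its $D$ marks in $D$ different rows.
- Any other slot has its $D$ marks in a single row.

Different slots use different rows, and the rows are assigned by a uniformly random injection.

Let $B_{kx}$ equal $1/D$ on the marks of slot $x$ and $0$ elsewhere. Let $O_k$ be the average of $B_{kx}$ over all slots. For $j\ge1$, let $Y_{kj}$ be its average over $C_{kj}$. Then
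$$\|O_k\|_{\rm nuc}\le\|O_k\|_1=1,\qquad\|Y_{kj}\|_1=1,\qquad\|Y_{kj}\|_{\rm nuc}\le D^{-1/2}.$$

Whatever the partition is, the marks on a single device form a uniformly random injection from slots to rows. Thus $O_k^{(d)}$ is independent of the partition. Moreover, $Y_{kj}^{(d)}$ is determined by $O_k^{(d)}$ and $C_{kj}$.

Let $U^\circ$ be the indicator matrix of the marks of all the sets $C_{k0}$. It has at most one nonzero entry in each row and column. So
$$\|U^\circ\|_2=1,\qquad\langle O_k,U^\circ\rangle=\tfrac12,\qquad\langle Y_{kj},U^\circ\rangle=0. \tag{4}$$

**Step 2: The function.** Let $n_d$ be the number of entries in block $d$. Define
$$s(W)=\frac1D\sum_d\frac{\log\sum_{e\in\text{block }d}2\cosh(\delta W_e)}{\log(2n_d)} .$$
This function is convex, $s\ge s(0)=1$, and
$$\frac1D\sum_d\|W^{(d)}\|_\infty\le\frac{\log(2n^2)}\delta\,s(W). \tag{5}$$
Along any direction $U$ with $\|U\|_\infty\le1$, we have $|s'|\le\delta$ and $s''\le\delta^2$. Now set
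$$v_k=\frac1R\log\sum_{j=1}^K\exp\big(R\langle Y_{kj}-O_k,W\rangle-js\big),\qquad \phi_k=v_k+(J+1-k)\Lambda s,$$
$$f=\log\Big(1+\sum_{k=1}^Je^{\phi_k}\Big).$$
When the last term of $\phi_k$ is moved inside the exponentials, every coefficient of $s$ is positive. Hence $\phi_k$ and $f$ are convex. Also $f\ge0$ and $f(0)\le2J\Lambda$.

Along $U$ with $\|U\|_\infty\le1$, differentiating the log-sum-exp gives
$$|\phi_k'|\le2+J\Lambda\delta\le3,\qquad \phi_k''\le R\Big(\max_j|\langle Y_{kj},U\rangle|+\frac{K\delta}R\Big)^2+J\Lambda\delta^2 .$$
So $\phi_k''\le4R+1$ in general. If $\|U\|_2\le1$, then $|\langle Y_{kj},U\rangle|\le R^{-1/2}$ and $\phi_k''\le5$.

We have $f''\le\max_k(\phi_k')^2+\max_k\phi_k''$, and the Hessian is positive semidefinite. By Cauchy–Schwarz, $f$ is $14$-smooth for $\|\cdot\|_2$ and $14R$-smooth for $\|\cdot\|_\infty$.

**Step 3: The oracle.** Let $w_k=e^{\phi_k-f}$, and let $p_{kj}$ be $w_k$ times the $j$-th softmax weight in $v_k$. Then
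$$\nabla f=\sum_{k,j}p_{kj}Y_{kj}-\sum_kw_kO_k+\gamma\nabla s,\qquad0\le\gamma\le J\Lambda .$$
Give the pair $(k,j)$ the index $(k-1)K+j$. The oracle makes three unbiased replacements:

- $p$ by the estimate of Lemma 2 with parameter $HQ^q$;
- $w$ by the estimate of Lemma 2 with parameter $H$;
- $\gamma$ by a variable with values in $\{0,J\Lambda\}$.

This oracle has the form (2), with $\log|\mathcal C|$ polynomial in $JK$.

For independent copies $\xi_i$ of a scalar $\xi$, the von Bahr–Esseen inequality gives
$$\mathbb E\Big|\sum_i a_i(\xi_i-\mathbb E\xi)\Big|\le4\|a\|_\kappa(\mathbb E|\xi|^\kappa)^{1/\kappa}.$$
Apply this to each coefficient and use the triangle inequality. The nuclear noise level is at most $12H^{1/q}(Q/\sqrt D+1)+\frac12\le25H^{1/q}$. In the same way, the $\ell_1$ noise level is at most $25QH^{1/q}$.

**Step 4: Unseen groups look alike.** Define a counter from the record, starting at $\pi_0=0$. At each step, raise it, if necessary, to the index of every $Y_{kj}$ that appears, and to $(k-1)K$ for every $O_k$ that appears. Then add $K$ if the step is global. Call $(k,j)$ *unseen* at time $t$ if its index exceeds $\pi_t$.

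Fix a seed, a record, a time $t$, a device $d$ and an unseen pair $(k,j)$. No matrix of link $k$ appeared up to the last global step, since otherwise $\pi_t\ge kK$. By Lemma 1, the replayed $W_t^{(d)}$ depends on link $k$ only through $O_k^{(d)}$ and the seen sets $C_{kj'}$, $j'\ge1$.

Condition on these and on all other links. By Step 1, $C_{kj}$ is a uniform $g$-subset of the slots outside the seen sets. Compare the mean of the marked entries of $W_t^{(d)}$ over $C_{kj}$ with their mean over all those slots. By Hoeffding's (1963) inequality for sampling without replacement, the two differ by more than $\lambda\|W_t^{(d)}\|_\infty$ with probability at most $2e^{-g\lambda^2/2}$.

Take $\lambda=\delta/(4R\log(2n^2))$. Let $\bar y_{k,t}$ be the mean of $\langle B_{kx},W_t\rangle$ over the slots outside the seen sets. Average over $d$, and use (5) and Lemma 1. The true run satisfies
$$|\langle Y_{kj},W_t\rangle-\bar y_{k,t}|\le\frac{s(W_t)}{4R}\qquad\text{for all unseen }(k,j) \tag{6}$$
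at all times $t\le T$, except with probability at most
$$2(T+1)DJK\,(2^{b+1}|\mathcal C|)^T\,e^{-g\lambda^2/2}.$$
With the choices in Step 6, this is at most $1/4$ when $(b+1)\Gamma\log^2n\le n$ for a suitable polynomial $\Gamma$.

**Step 5: Progress is slow.** Call time $t$ *good* if (6) holds at $t$ and $\pi_t<JK$. At a good time, let $(k^*,j^*)$ be the first unseen pair.

The number $\langle O_{k^*},W_t\rangle$ is a convex combination of $\bar y_{k^*,t}$ and the numbers $\langle Y_{k^*j},W_t\rangle$ with $j<j^*$. So (6) gives $\max_j\langle Y_{k^*j}-O_{k^*},W_t\rangle\ge-s/(4R)$, and
$$v_{k^*}\ge-(K+1)s/R\ge-\Lambda s/2 .$$
For $k>k^*$ we have $\bar y_{k,t}=\langle O_k,W_t\rangle$. Thus $Rv_k\le\log\sum_{j\ge1}e^{s/4-js}\le0$.

Compare each outer weight with that of $k^*$, and each inner weight with that of $j^*$. Since $s\ge1$, for $x\ge1$ we obtain
$$w_{k^*+x}\le\vartheta^x,\qquad 1-\sum_kw_k\le\vartheta,\qquad p_{k^*,\,j^*-1+x}\le e^{3/2-x}. \tag{7}$$
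By (4), the gradient at a good time is large:
$$\|\nabla f(W_t)\|_{\rm nuc}\ge-\langle\nabla f(W_t),U^\circ\rangle\ge\tfrac12(1-\vartheta)-J\Lambda\delta>\tfrac14 .$$

Condition on the instance and the past at a good time. By Lemma 2, (7) and (3), the oracle's answer raises the counter in expectation by at most
$$\frac1{HQ^q}\Big(\sum_{x\ge1}x^2e^{3/2-x}+K^2\sum_{x\ge1}(x+1)^2\vartheta^x\Big)+\frac KH\sum_{x\ge1}x^2\vartheta^x\le\frac{10}{HQ^q}.$$
Here the three sums are at most $9$, $6\vartheta$ and $2\vartheta$.

Suppose that $T\le JKHQ^q/80$ and $S\le J/2$. By Markov's inequality, with probability at least $3/4$ the answers at good times raise the counter by less than $JK/2$ in total. Global steps add at most $JK/2$. If (6) also holds throughout, induction on $t$ shows that all times $t\le T$ are good.

This happens with probability at least $1/2$ over the instance and the run. Hence it has probability at least $1/2$ for some fixed instance.

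**Step 6: Scaling.** Replace $f$ by $8\varepsilon\zeta f(W/\zeta)$ with $\zeta=112\varepsilon/L_2$, and scale the oracle accordingly. Take
$$J=\Big\lfloor\frac N{1792\Lambda}\Big\rfloor,\qquad H=\Big(\frac\nu{200\varepsilon}\Big)^q .$$
Both are at least $1$ by hypothesis. The smoothness constants become $L_2$ and $RL_2\le L_\infty$, and the gap is at most $\Delta$. The noise levels become $\nu$ and $Q\nu\le\nu_1$. Gradients at good times have nuclear norm above $2\varepsilon$.

Finally, $J=\Omega(N/\log(2RQ))$ and $JK=\Omega(NR)$. The budgets of the theorem therefore imply those of Step 5 when $c$ is small. ∎

### A.4 Proof of Theorem 2

We use the chain of Carmon et al. (2020), in the form of Arjevani et al. (2023, Lemma 2). Let $\mathrm{prog}(u)$ be the last index with $|u_k|>1/2$, or $0$ if there is none. For every $J$ there is a smooth $F:\mathbb R^J\to\mathbb R$ such that:

- $\nabla F$ is $152$-Lipschitz in the Euclidean norm, and $|\partial_kF|\le23$;
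- $\partial_kF(u)=0$ for $k>\mathrm{prog}(u)+1$;
- if $|u_J|<1$, then $|\partial_kF(u)|>1$ for some $k$.

Their $F$ is a sum of $J$ terms of absolute value below $12$, so $|F|\le12J$.

Large queries are usually handled with a quadratic penalty. Here the devices could use such a penalty to cancel the visible part of the gradient. We use a second, longer chain instead.

Fix an integer $J\ge1$ and a real $H\ge1$. Put
$$r=\frac nD,\qquad m=T+J+1,\qquad\tau=\frac1{80m\sqrt D},\qquad\Lambda=1+\log\frac{8m^3}\tau,\qquad\delta=\frac1{10^4\Lambda m^3}.$$

**Step 1: The hidden matrices.** Let $X_1,\dots,X_J,Z_1,\dots,Z_m\in\mathbb R^{n\times n}$ and $y_1,\dots,y_J\in\mathbb R^{n\times r}$ have independent $\mathcal N(0,n^{-3})$ entries. Put $Y_k=[y_k,\dots,y_k]$ and $O_k=X_k+Y_k$. For each device $d$, the Gaussian blocks $O_k^{(d)}$ and $(X_k-Y_k)^{(d)}$ are uncorrelated, hence independent.

Call the matrices *regular* if $\|nX_k\|_2\le3$ and $\|nZ_i\|_2\le3$ for all $k,i$, and
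$$\big|n\langle A,A'\rangle-\mathbf 1_{A=A'}\big|\le\frac1{1000m}\qquad\text{for all }A,A'\in\{X_k,Y_k,Z_i\}. \tag{8}$$
Each spectral bound fails with probability at most $e^{-n/2}$, by the standard estimate for Gaussian matrices. Each $n\langle A,A'\rangle$ has mean $\mathbf 1_{A=A'}$ and variance at most $2D/n^2$. So regularity fails with probability at most $1/8$ when $\Gamma$ is large enough. The estimates in Steps 2 and 3 assume it.

**Step 2: The function.** Let
$$u_k=\langle X_k-Y_k,W\rangle,\qquad h_i=\langle Z_i,W\rangle,\qquad s=\frac1D\sum_d\sqrt{1+\delta^2\|W^{(d)}\|_F^2/n}.$$
Take a $C^2$ function $\chi$ with values in $[0,1]$, equal to $1$ on $(-\infty,3]$ and $0$ on $[4,\infty)$, with $|\chi'|,|\chi''|\le10$. Define
$$f=\chi(s)F(u)+m^2\log\Big(1+\sum_{i=1}^m\exp\Big(\frac{h_i}m+\Lambda\big((2m-i)s-2m\big)\Big)\Big).$$
Then $f(0)-\inf f\le25J$.

A direction with $\|U\|_2\le1$ has $\|U\|_F^2\le n$. By (8), the squares of its inner products with all the matrices $X_k,Y_k,Z_i$ sum to at most $2$. Along $U$ we therefore have $\sum_k(u_k')^2\le4$ and $|h_i'|\le\sqrt2$. Also $|s'|\le\delta$ and $0\le s''\le\delta^2$.

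The second derivatives of the two terms of $f$ are thus at most $609$ and $3$ in absolute value. By polarization, $f$ is $1300$-smooth for $\|\cdot\|_2$. Its gradient is
$$\nabla f=\sum_kc_k(O_k-2Y_k)+m\sum_iw_iZ_i+\gamma\nabla s .$$
Here $c_k=\chi(s)\partial_kF(u)$, the $w_i$ are the softmax weights of the second term, and $|\gamma|\le122\Lambda m^3$.

Test the gradient against $nX_k$ and $nZ_i$. By (8), the results differ from $c_k$ and $mw_i$ by at most $(46J+m)/(1000m)+3|\gamma|\delta<0.09$. Hence
$$3\|\nabla f\|_{\rm nuc}\ge\max\big\{\max_k|c_k|,\ m\max_iw_i\big\}-0.09. \tag{9}$$

**Step 3: The oracle.** The oracle changes this expression in three ways.

1. If $k=\mathrm{prog}(u)+1\le J$, it multiplies the coefficient of $Y_k$ by $H\xi$, where $\xi$ is Bernoulli with mean $1/H$.
2. It rounds the coefficients of all $O_k,Y_k,Z_i$ and $\nabla s$ to adjacent multiples of $\tau$, without bias. Zero stays zero.
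3. It adds $\pm\Xi/\sqrt n$ with a fair sign, where $\Xi=e_1(e_1-e_{r+1})^\top/\sqrt2$.

This oracle is unbiased and has the form (2), with polynomial $\log|\mathcal C|$.

The first change has $L^\kappa$ Frobenius norm at most $93H^{1/q}/\sqrt n$. The rounding error has Frobenius norm at most $8m\tau/\sqrt n=1/(10\sqrt{Dn})$. So the moment bound holds with $\sigma=100H^{1/q}/\sqrt n$.

For the norm comparison, write $\sum_ta_t\epsilon_t=V+V'$, where $V'$ collects the rounding errors. The matrix $V$ is a multiple of $\Xi$ plus a matrix with $D$ identical blocks, so its rank is at most $r+1\le2r$. Every matrix with identical blocks is orthogonal to $\Xi$. Khintchine's inequality therefore gives $\mathbb E\|V\|_F\ge\|a\|_2/\sqrt{2n}$.

The rounding errors are martingale differences, so
$$\mathbb E\|V'\|_F\le\frac{\|a\|_2}{10\sqrt{Dn}}\le\frac{\mathbb E\|V\|_F}{7\sqrt D}.$$
Consequently,
$$\mathbb E\|V+V'\|_{\rm nuc}\le\sqrt r\,\big(\sqrt2+\tfrac17\big)\,\mathbb E\|V\|_F\le2\sqrt r\;\mathbb E\|V+V'\|_F .$$
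This is Assumption 3 with $\rho=2\sqrt r$ and $\rho\sigma=200H^{1/q}/\sqrt D$.

**Step 4: Unseen directions are nearly orthogonal to the queries.** Start at $\pi_0=0$. At each step, raise the counter, if necessary, to $k$ for every $Y_k$ that appears and to $k-1$ for every $O_k$ that appears. Then add $1$ if the step is global. Let $\iota_t$ be the largest index of a $Z_i$ that appeared before $t$, or $0$ if there is none.

Fix a seed and a record. By Lemma 1, for $k>\pi_t$ the replayed $W_t^{(d)}$ depends on $(X_k,Y_k)$ only through $O_k^{(d)}$. For $i>\iota_t$ it does not depend on $Z_i$.

Its inner products with $(X_k-Y_k)^{(d)}$ and $Z_i^{(d)}$ are therefore conditionally centered Gaussian, with variance at most $2n^{-3}\|W_t^{(d)}\|_F^2$. Each exceeds $\lambda\|W_t^{(d)}\|_F/\sqrt n$ in absolute value with probability at most $2e^{-\lambda^2n^2/4}$.

Take $\lambda=\delta/(10D)$, sum over $d$ and apply Lemma 1. If $(b+1)\Gamma\le n^2$ for a suitable polynomial $\Gamma$, then with probability at least $7/8$ the true run satisfies, for all $t\le T$,
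$$|u_k(W_t)|\le\frac{s(W_t)}{10}\quad(k>\pi_t),\qquad|h_i(W_t)|\le\frac{s(W_t)}{10}\quad(i>\iota_t). \tag{10}$$

**Step 5: Progress is slow.** Suppose that (10) holds at time $t$. Either all $c_k$ vanish, or $s<4$ and $\mathrm{prog}(u)\le\pi_t$. So the answer raises $\pi$ only if $\xi=1$, and then by at most one. If $T\le JH/16$, the event $\xi=1$ occurs fewer than $J/2$ times with probability at least $7/8$.

For $i>\iota_t+1$, (10) gives $w_i\le e^{s/5-\Lambda s}\le e^{1-\Lambda}$. The probability that some such $Z_i$ appears is at most $m^2e^{1-\Lambda}/\tau=1/(8m)$. Over the whole run, these probabilities add up to at most $1/8$.

Let $S\le J/2$. With probability at least $1/2$, the matrices are regular, (10) holds throughout, $\pi_T<J$ and $\iota_T<m$. On this event every iterate falls into one of two cases.

- If $s\le3$, then $\chi(s)=1$ and $|u_J|<1$. So some $|c_k|>1$.
- If $s>3$, the exponent with index $\iota_t+1$ is at least $-s/10+\Lambda m(s-2)>0$. So $\sum_iw_i\ge1/2$, and some $mw_i\ge1/2$.

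In both cases (9) gives $\|\nabla f(W_t)\|_{\rm nuc}>1/8$. By averaging, this holds at all times with probability at least $1/2$ for some fixed regular instance.

**Step 6: Scaling.** Replace $f$ by $16\varepsilon\zeta f(W/\zeta)$ with $\zeta=20800\varepsilon/L_2$. Take
$$J=\lfloor N/10^7\rfloor,\qquad H=\Big(\frac{\sqrt D\,\rho\sigma}{3200\,\varepsilon}\Big)^q .$$
Assumptions 1 and 3 now hold with the required constants. The conditions with $L_\infty=n^2L_2$ and $\rho_1=n$ are automatic. For small $c$, the budgets of the theorem give $T\le JH/16$ and $S\le J/2$. ∎

### A.5 Proofs of the corollaries, and dense gradients

**Corollary 1.** The upper bound is Proposition 1. By Theorem 1, a successful method has $T>cT_{\rm loc}$ or $S>cN/\log(2RQ)$.

Every method can also be simulated on one device without global steps, using one more bit per step to mark their times. Theorem 1 with $D=1$ then gives $T>cT_{\rm spec}$, after enlarging $\Gamma$ if necessary. These two facts give the lower bound. ∎

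**Corollary 2.** Apply Theorem 2, and Proposition 1 with $\nu=2\rho\sigma$. ∎

**Dense gradients.** Let $V=I_n\otimes\mathbf 1_\alpha/\sqrt\alpha$. Apply Theorem 1 with the constants $(L_2,r_LL_2,\nu,r_\rho\nu)$. Pass to the objective $f(V^\top WV)$ and the oracle $VGV^\top$. We have
$$\|V^\top WV\|_2\le\|W\|_2,\qquad\|V^\top WV\|_\infty\le\alpha\|W\|_\infty,$$
$$\|VGV^\top\|_{\rm nuc}=\|G\|_{\rm nuc},\qquad\|VGV^\top\|_1=\alpha\|G\|_1 .$$
So the new problem has constants $(L_2,L_\infty,\nu,\nu_1)$ and satisfies the density condition. Both maps act within column blocks. A method for the new problem therefore yields one for the old problem with the same $(T,S,b)$, and the lower bounds transfer.

The spectral upper bound is unchanged. For the local one, sign steps need only reach $\ell_1$ accuracy $\alpha\varepsilon$. By Appendix A.2, this takes $O(r_L\,r_\rho^{\,q}\,T_{\rm spec})$ iterations. ∎
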